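\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[top=3cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\step}[1]{\medskip\noindent{\bf\underline{Step #1}}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Adam-like Algorithms Attain Global Minima No Faster than SGLD:\\ Analysis Based on Regeneration of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) reaches an error $\delta$ on smooth non-convex functions of $d$ variables within $\exp(\tilde O(d/\delta))$ steps, while exhaustive search needs only $\exp(\tilde O(d))$ steps.
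We prove that momentum and adaptive learning rates cannot close this gap.
On $M$-smooth functions from the unit torus to $[0,1]$, every time-homogeneous algorithm with Gaussian noise, short steps and fading memory needs $M^{(1-o(1))d/(2\delta)}$ steps.
The drift and the noise may otherwise be arbitrary functionals of past gradients and function values, and nothing is assumed about the invariant law.
SGLD attains this bound, including the constant in the exponent.
The lower bound also covers unmodified coordinate-wise Adam with Gaussian gradient noise.
Conversely, this algorithm does attain global minima for a suitable noise level, so its complexity is $\exp(\tilde\Theta(d/\delta))$.
\end{abstract}

\section{Introduction}

The usual way to make a gradient method find a global minimum of a non-convex loss $F$ is to add noise to it.
The basic example is stochastic gradient Langevin dynamics (SGLD),
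\begin{align}
\label{EQ_SGLD}
x_{k+1}=x_k-\eta\nabla F(x_k)+\sqrt{2\eta/\beta}\,\xi_{k+1},
\end{align}
where the $\xi_k$ are independent standard normal vectors in $\R^d$.
For large $\beta$ and small $\eta$ it satisfies
\begin{align}
\label{EQ_Goal}
\Err_k(F)\coloneqq E[F(x_k)]-\min F\le\delta\qquad\text{for all }k\ge K;
\end{align}
see \cite{Ragi} and the recent refinement \cite{Naldi}.
These results need $\beta$ of order $d/\delta$, and their mixing times are exponential in $\beta$. Hence they give $K=\exp(\tilde O(d/\delta))$.
The lower bound known for general algorithms is only of order $\delta^{-d/2}$.
As Ma et al.\ \cite{Ma} point out, the two bounds differ by a factor of order $1/\delta$ \emph{in the exponent}.

One may hope to remove this factor by using past gradients.
Adam \cite{Kingma} receives gradient estimates $g_k$, starts from $m_0=v_0=0$, and computes coordinate-wise
\begin{align}
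\label{EQ_Adam}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\quad
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\quad
x_k=x_{k-1}-\frac{\eta\,\hat m_k}{\sqrt{\hat v_k}+\varepsilon},
\end{align}
where $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$.
Several combinations of (\ref{EQ_SGLD}) and (\ref{EQ_Adam}) have been proposed \cite{Li,Kim,Bras}.
Suzuki \cite{Suzuki} views Adam as an acceleration of SGLD, models it by a functional SDE with fading memory, and states a guarantee of the form (\ref{EQ_Goal}) for a clipped variant.
The constants in that guarantee depend on $\beta$ in an unspecified way, and the coordinate-wise rule is left open.
Two questions therefore remain.
Does Adam itself attain global minima?
Can Adam, or any other use of the recent past, do so faster than SGLD?

However, existing lower bounds do not answer the second question.
Those for annealing and for the Metropolis process \cite{Hajek,Monmarche,Chen} concern particular dynamics built around a Gibbs measure, and \cite{Monmarche} notes that dynamics with memory might escape them.
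Adaptive algorithms generally have non-Gibbs invariant laws \cite{Rensmeyer}, and for some Adam-type models even the existence of such a law is a recent result \cite{Nystrom}.
Information-based arguments cannot help either, because grid search needs only $\exp(\tilde O(d))$ evaluations.

In this paper, we answer the first question positively and the second negatively, for constant hyperparameters.
Our main result is the negative answer.
It shows that the factor $1/\delta$ in the exponent is forced by fading memory, whatever the update rule is, and that SGLD has the best possible exponent to leading order.
We know of no earlier lower bound of this order for a class of algorithms.

The reason is simple.
Suppose that an algorithm forgets one well before it reaches the next.
It can prefer a single well to $N$ slightly shallower ones only by staying there about $N$ times longer.
It does not know the minimum value, so it must do this at each of about $1/\delta$ depths, and the factors multiply to $N^{1/\delta}$.
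We make this precise with the splitting technique of \cite{Athreya,Nummelin} and a random construction of the loss.
Losses made of many disjoint wells are standard in lower bounds (see \cite{Ma}), and the conclusion is reminiscent of the time gap for probabilistic finite automata \cite{Dwork}.

Section \ref{SEC_Main} states the results, Section \ref{SEC_Strategy} explains how they are proved, and Section \ref{SEC_Future} lists what remains open. The appendices contain the proofs.

\section{Main Result}
\label{SEC_Main}

Throughout, $d\ge3$, $0<\delta\le1/4$ and $M\ge9$.
Let $\FF_M$ be the set of $\Z^d$-periodic functions $F:\R^d\to[0,1]$ whose gradient is $M$-Lipschitz for the Euclidean norm $|\cdot|$.
Such functions satisfy $|\nabla F|^2\le2M$.
The initial point $x_0$ is arbitrary but does not depend on $F$.
The letters $c,C,C_0,C_1,\dots$ denote positive constants. They are absolute, except in statements about Adam, where they may depend on $(\beta_1,\beta_2)$.

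We consider two families of algorithms.
Both involve a length $\rho\in[M^{-1/2},1/3]$, which bounds how far the algorithm travels before it forgets.
The main case is $\rho=M^{-1/2}$, the width of the narrowest well of unit depth.
The first family is a general form of the functional equations in \cite{Suzuki}.

\begin{assu}
\label{Assum_Memory}
With $o_k=(F(x_k),\nabla F(x_k))$ and $\sigma>0$, the algorithm is
\begin{align*}
x_{k+1}=x_k+b(o_k,o_{k-1},\dots,o_0)+\sigma A(o_k,o_{k-1},\dots,o_0)\,\xi_{k+1}.
\end{align*}
The vector $b$ and the symmetric matrix $A$ are measurable functions of finite or infinite sequences in $[0,1]\times\{|g|^2\le2M\}$. For some $\tau\ge1$ and $a\ge0$, the following hold.
\begin{enumerate}
\item $\|b\|_\infty\le a$ and $\rho^{d/\delta}I\preceq A\preceq I$.
\item If two sequences share their first $j$ entries, then the corresponding values satisfy $\|b-b'\|_\infty\le3ae^{-j/\tau}$ and $\|A-A'\|_{\rm op}\le3e^{-j/\tau}$.
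\item On the constant infinite sequence $((1,0),(1,0),\dots)$, $b=0$ and $A$ is a multiple of $I$.
\item $\tau a\le\rho$ and $\tau\sigma^2\le\rho^2\delta/d$.
\end{enumerate}
\end{assu}

\begin{assu}
\label{Assum_Adam}
The algorithm is Adam (\ref{EQ_Adam}) with $g_k=\nabla F(x_{k-1})+\sigma\xi_k$, where
\[
0\le\beta_1<\sqrt{\beta_2}<1,\qquad 0<\varepsilon\le\sigma,\qquad\sigma\ge\rho^{d/\delta},\qquad0<\eta\le\rho\sqrt{\delta/d}.
\]
\end{assu}

\begin{rem}
SGLD with $\eta\le1/(2M)$ and $\beta\ge d/\delta$ satisfies Assumption \ref{Assum_Memory} with $\tau=1$ and $\rho=M^{-1/2}$.

Next, take $b=-\eta\hat m/(\sqrt{\hat v}+\varepsilon)$ with $\beta_1<\sqrt{\beta_2}$, or its norm-wise analogue in \cite{Suzuki}.
Take either $A=I$ or, if $\varepsilon\ge\sqrt M\rho^{d/\delta}$, the preconditioner $A^2=\mathrm{diag}(\varepsilon/(\sqrt{\hat v}+\varepsilon))$ of \cite{Li,Bras}.
Gradients older than $j$ steps change $\hat m$ and $\sqrt{\hat v}$ by at most $C\sqrt M\beta_2^{j/2}$.
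Hence conditions 1--3 hold with $a=C\eta$ and $\tau=C\log(2+M/\varepsilon)$.

Condition 4 only compares lengths. Any fixed algorithm satisfying conditions 1--3, run on functions of period $D$, has $\rho=O(1/D)$ after rescaling.
Mini-batch versions are covered as well, since all sample losses may equal $F$.
\end{rem}

Our main result is the following.

\begin{thm}
\label{Thm_Lower}
Suppose that Assumption \ref{Assum_Memory} or Assumption \ref{Assum_Adam} holds. There is a constant $C$ such that for every integer $K$ with
\begin{align}
\label{EQ_Lower}
1\le K\le\left\{\frac{\delta^2\rho^2}{\big(C\rho^2\log(1/\rho)\big)^{d/2}}\right\}^{1/\delta-2},
\end{align}
there exist $F\in\FF_M$ and $k\in[K,2K]$ with $\Err_k(F)>\delta$.
\end{thm}

The next theorem shows that this bound is tight.

\begin{thm}
\label{Thm_Upper}
Let $B=Md/\delta$ and $\beta=(\frac1{2\delta}+1)\,d\log(3B\log B)$.
\begin{enumerate}
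\item[(i)] For some $\eta\le1/(2M)$, SGLD satisfies (\ref{EQ_Goal}) for all $F\in\FF_M$ with $K=e^\beta B^{Cd}$.
\item[(ii)] Let $0\le\beta_1<\sqrt{\beta_2}<1$ and $0<\varepsilon\le1$. There are $\eta$ and $\sigma$ satisfying Assumption \ref{Assum_Adam} with $\rho=M^{-1/2}$ such that Adam satisfies (\ref{EQ_Goal}) for all $F\in\FF_M$ with $K=B^{Cd/\delta}$.
\end{enumerate}
\end{thm}

Let $K_{\rm opt}$ be the least $K$ for which some algorithm satisfying Assumption \ref{Assum_Memory} with $\rho=M^{-1/2}$ achieves (\ref{EQ_Goal}) on $\FF_M$.
If $M$ exceeds a constant and $\delta\ge M^{-d/24}$, then the two theorems give
\begin{align}
\label{EQ_TwoSided}
c\,\frac d\delta\log M\le\log K_{\rm opt}\le C\,\frac d\delta\log\frac{Md}\delta .
\end{align}
The same bounds hold for optimally tuned Adam under Assumption \ref{Assum_Adam}.
If $d\to\infty$, $\delta\to0$ and $\log M/\log(d/\delta)\to\infty$, then
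\begin{align*}
\log K_{\rm opt}=(1+o(1))\,\frac{d\log M}{2\delta},
\end{align*}
and SGLD attains this value.

\begin{rem}
Like the guarantees in \cite{Ragi,Naldi,Suzuki}, Theorem \ref{Thm_Lower} concerns the current iterate.
Storing the best value seen so far is a memory that does not fade, and with it grid search succeeds after $B^{d/2}$ evaluations.
Thus the factor $1/\delta$ in (\ref{EQ_TwoSided}) is the cost of forgetting.
\end{rem}

\section{Proof Strategy of Theorem \ref{Thm_Lower}}
\label{SEC_Strategy}

Since $\FF_M$ grows with $M$, we may assume $M=\rho^{-2}$ when proving Theorem \ref{Thm_Lower}. We set
\[
\Lambda=\frac d\delta\log\frac1\rho\ge\frac3\delta,\qquad J=\lfloor1/\delta\rfloor-1\ge3 .
\]

First, we isolate the property that makes an algorithm slow.
A \emph{local algorithm} is a Markov chain $z_k=(x_k,s_k)$ on $\R^d\times S$, with $S$ standard Borel and $z_0$ fixed, such that the conditional law of $(x_{k+1}-x_k,s_{k+1})$ is a fixed kernel of $(s_k,F(x_k),\nabla F(x_k))$.
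Its \emph{free motion} is the chain for $F\equiv1$.

Fix $r>0$ and $\kappa\ge2$.
A finite real sequence is \emph{$R$-regular} if its oscillation is at most $\kappa R$ and it can be cut into at most $\kappa R^2/r^2$ consecutive pieces of oscillation at most $r$.
A path in $\R^d$ is $R$-regular if each coordinate is.

\begin{defi}
A local algorithm is $(r,\kappa)$-forgetful if there are a measurable set $S_0\ni s_0$ and a probability measure $\mu$ on $S_0$ with the following properties.
\begin{enumerate}
\item[(F1)] For every $F\in\FF_M$ and every current state in $\R^d\times S_0$, the probability that $s_{k+1}\notin S_0$ or $\|x_{k+1}-x_k\|_\infty>r$ is at most $e^{-4\Lambda}$.
\item[(F2)] For every $R\in[r,1]$ there is a time $T$ such that, for all $s\in S_0$, the free motion from $(0,s)$ satisfies
\[
P\big((x_t)_{t\le T}\text{ is $R$-regular},\ z_T\in\cdot\,\big)\ge\kappa^{-d}\,\Unif([-R,R]^d)\otimes\mu .
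\]
\end{enumerate}
\end{defi}

Apart from (F1), this definition says nothing about what the algorithm does where $F$ is not constant.

\begin{thm}
\label{Thm_General}
Consider an $(r,\kappa)$-forgetful algorithm with $r\ge3M^{-1/2}$, and an integer $1\le K\le e^\Lambda$.
If $\Err_k(F)\le\delta+\delta^2/2$ for all $F\in\FF_M$ and $k\in[K,2K]$, then
\begin{align}
\label{EQ_General}
2K\ge\left(\frac{\delta\,r^{2-d}}{(C\kappa^5)^d\Lambda}\right)^J .
\end{align}
\end{thm}

Exponential averages and bias corrections never forget exactly. The next proposition shows that this does not matter, even over exponentially many steps.

\begin{prop}
\label{Prop_Forget}
Under Assumption \ref{Assum_Memory} or \ref{Assum_Adam}, there is an $(r,\kappa)$-forgetful algorithm with $r=C_1\rho\sqrt{\log(1/\rho)}$, $C_1\ge3$ and $\kappa\le C$ whose errors $\Err_k(F)$ differ from those of the given algorithm by at most $\delta^2/2$, for all $F\in\FF_M$ and $k\le2e^\Lambda$.
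\end{prop}

Theorem \ref{Thm_General} and Proposition \ref{Prop_Forget} are proved in Appendix \ref{SEC_Proofs}. They combine as follows.
Suppose that $K$ satisfies (\ref{EQ_Lower}), so that $K\le e^\Lambda$, and that $\Err_k(F)\le\delta$ for all $F\in\FF_M$ and $k\in[K,2K]$.
Then (\ref{EQ_General}) holds, and
\[
r^{d-2}\Lambda\le C^d\rho^{d-2}(\log(1/\rho))^{d/2}/\delta .
\]
If the constant in (\ref{EQ_Lower}) is large, the base in (\ref{EQ_General}) is therefore at least twice the base in (\ref{EQ_Lower}), which is at least $1$.
Since $J\ge1/\delta-2$, we get $2K\ge2^JK$, a contradiction. This proves Theorem \ref{Thm_Lower}.

Theorem \ref{Thm_Upper} is also proved in Appendix \ref{SEC_Proofs}, by comparing both algorithms with the Langevin diffusion.
For (i) we compare transition kernels multiplicatively, because an additive comparison would double the exponent.
For (ii) we take $\sigma$ exponentially large.
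It is known that Adam resembles momentum SGD when noise dominates the gradient \cite{Malladi,Tang}. We need a quantitative version for fixed $\beta_1,\beta_2$ that holds uniformly in time.

\section{Future Works}
\label{SEC_Future}

We have found the worst-case cost of global optimization with fading memory, to leading order in the exponent.
Our lower bound requires constant hyperparameters.
Schedules are known to help in some settings \cite{Engquist,Ozgul}, and we do not know whether a schedule can improve the worst-case exponent of Adam.
We also do not treat steps comparable to the size of the domain, heavy-tailed noise, or populations of iterates.

Three quantitative gaps remain.
The exponent in (\ref{EQ_Lower}) contains $d-2$ in place of $d$, so the cases $d\le2$ are open.
The bound is void when $\delta$ is smaller than about $M^{-d/4}$.
Finally, Theorem \ref{Thm_Upper}(ii) does not show that Adam attains the constant $1/2$ of SGLD.

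\appendix

\section{Results on Regeneration of Forgetful Algorithms}
\label{SEC_Regeneration}

In this section, the algorithm and $K$ are as in Theorem \ref{Thm_General}, and positions are taken modulo $\Z^d$. Set
\[
w=8r^{1-2/d},\qquad \ell=8\kappa w,\qquad \bar w=1/(4\kappa),
\]
and assume $\bar w\ge2\ell$. Then $r\le w\le\bar w$.

Tile the cube $[0,\ell\lfloor\bar w/(2\ell)\rfloor]^d$ by $N$ cells of side $\ell$ with centers $y_1,\dots,y_N$. We have
\begin{align}
\label{EQ_N}
N\ge(\bar w/(4\ell))^d=(1024\kappa^2)^{-d}r^{2-d}.
\end{align}
The \emph{sites} are the cubes $D_i=y_i+[-r,r]^d$.
Let $G$ be the set of points of the tiled cube at $\|\cdot\|_\infty$-distance at least $\ell/4$ from every center.
For $h\in\{0,\dots,J\}^N$, define on the torus
\[
F_h(x)=1-\sum_{i=1}^N\frac{h_i}J\left(1-\frac{|x-y_i|^2}{r^2}\right)_+^2 .
\]
Its gradient is $8r^{-2}$-Lipschitz, so $F_h\in\FF_M$.
A transition from a point outside $D_i$ does not depend on $h_i$. Outside all sites, the algorithm performs its free motion.

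\begin{lem}
\label{Lem_Minor}
Let $p=(4\kappa)^{-3d}$ and $\nu=\Unif(G)\otimes\mu$. There is a time $T_*$ such that the free motion from any state in $G\times S_0$ satisfies
\[
P\big(x_0,\dots,x_{T_*}\text{ avoid all sites},\ z_{T_*}\in\cdot\,\big)\ge p\nu .
\]
\end{lem}

\begin{proof}
Let $x\in G$ be the starting point. We apply (F2) three times in succession, with $R=w$, $\bar w$ and $w$.
A $w$-regular path that starts or ends in $G$ avoids the sites, because $\kappa w+r<\ell/4$. Only the second stage needs care.

That stage has the form $x+u+Y$. Here $u$ is the uniform displacement produced by the first stage, and $Y$ is a free motion from $\delta_0\otimes\mu$, independent of $u$.
If $Y$ is $\bar w$-regular, it consists of at most $d\kappa\bar w^2/r^2\le d/r^2$ pieces of $\|\cdot\|_\infty$-diameter at most $r$.
As $u$ ranges over $[-w/2,w/2]^d$, each piece can meet at most one site, since $w+4r<\ell$. It does so for a set of $u$ of volume at most $(4r)^d$.
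Since $dr^{-2}(4r)^d\le w^d/2$, the second stage avoids all sites for a set of such $u$ of volume at least $w^d/2$.

Fix $x'\in G$, and require that $Y$ end within $\|\cdot\|_\infty$-distance $w/2$ of $x'-x$. The third stage can then reach $x'$ for all these $u$.
Hence the law in the statement dominates a measure whose density at $x'$, with respect to $\mathrm{Leb}\otimes\mu$, is
\[
\frac{\kappa^{-d}}{(2w)^d}\cdot\frac{w^d}2\cdot\kappa^{-d}\Big(\frac w{2\bar w}\Big)^d\cdot\frac{\kappa^{-d}}{(2w)^d}=\frac{\kappa^{-3d}}{2(8\bar w)^d}.
\]
Finally, $G$ has volume at least $(\bar w/4)^d/2$.
\end{proof}

We now split the chain.
An \emph{attempt} starts whenever the state is in $G\times S_0$ and no attempt is running.
It fails as soon as a site is touched.
If it lasts $T_*$ steps without touching a site, we toss a coin. The probability of success is the density of $p\nu$ with respect to the law in Lemma \ref{Lem_Minor}, evaluated at the final state.
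For every $h$ and every past, an attempt thus succeeds with probability $p$, and given success the state has law $\nu$.

We call a success a \emph{regeneration}, and let $\zeta$ be the time of the first one.
Let $V_t$ be the set of indices of the sites touched up to time $t\wedge(\zeta-1)$.
We write $P_h^0$ and $P_h^\nu$ for the laws under $F_h$ started from $z_0$ and from $\nu$.

Let $H=2K$ and $\gamma=1-1/H$, and let $\mathsf T$ be an independent time with $P(\mathsf T=t)=\gamma^t/H$.
For a property $\mathcal E$ of the pair $(x_t,V_t)$, put
\[
\langle\mathcal E\rangle_h=\sum_{t\ge0}\gamma^tP^\nu_h(\mathcal E\text{ holds at time }t,\ t<\zeta),\qquad
\mathcal M(h)=\sum_{t\ge0}\gamma^tP^\nu_h(t<\zeta).
\]
Thus $\mathcal M(h)\in[1,H]$ is the discounted mean time between regenerations.

\begin{lem}
\label{Lem_Cycles}
Let $\theta=\delta/10$ and $L=\lceil3\Lambda/p\rceil$.
\begin{enumerate}
\item[(a)] If $h$ and $h'$ agree outside $I$, then $\langle\mathcal E,\ V\cap I=\emptyset\rangle_h=\langle\mathcal E,\ V\cap I=\emptyset\rangle_{h'}$. Moreover, $P_h^0(i\in V_{\mathsf T})$ does not depend on $h_i$.
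\item[(b)] $\langle|V|>L\rangle_h\le\theta/100$ and $P^0_h(|V_{\mathsf T}|>L)\le\theta/100$.
\item[(c)] $P_h^0(x_{\mathsf T}\in D_i)\le P^0_h(i\in V_{\mathsf T})+\langle x\in D_i\rangle_h/\mathcal M(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The states and the coins have the same law under $h$ and $h'$ up to and including the first visit to $\bigcup_{i\in I}D_i$.

(b) Suppose that the exceptional event in (F1) does not occur in the first $t$ steps.
Since $r\le\ell/4$, the chain then visits $G\times S_0$ between any two touches of different sites.
Thus $|V_t|>L$ forces the first $L$ attempts to fail. For both initial laws we obtain
\[
P(|V_t|>L)\le(1-p)^L+te^{-4\Lambda}.
\]
Both quantities in (b) are therefore at most $He^{-3\Lambda}+H^2e^{-4\Lambda}\le6e^{-6/\delta}\le\theta/100$.

(c) Let $u=\sum_t\gamma^tP^0_h(\text{a regeneration occurs at }t)$. Decomposing at the last regeneration gives, for every Borel set $D$,
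\[
HP^0_h(x_{\mathsf T}\in D)=HP^0_h(x_{\mathsf T}\in D,\ \mathsf T<\zeta)+u\,\langle x\in D\rangle_h .
\]
Taking the whole torus for $D$ shows that $u\le H/\mathcal M(h)$. Now take $D=D_i$.
\end{proof}

The following lemma is the core of the paper.

\begin{lem}
\label{Lem_Growth}
Suppose that $P^0_h(x_{\mathsf T}\in D_i)\ge\theta$ whenever $h_i>\max_{j\ne i}h_j$. Then $H\ge(\theta N/(256L))^J$.
\end{lem}

\begin{proof}
We may assume $\theta N\ge256L$. Let $n=\lfloor N/(8L)\rfloor\ge N/(16L)$.
For $j=0,\dots,J$, we construct $h$ with
\[
\max_ih_i\le j,\qquad\#\{i:h_i>0\}\le jn,\qquad\mathcal M(h)\ge(\theta n/16)^j.
\]
This suffices, because $\mathcal M(h)\le H$. For $j=0$, take $h=0$.
Suppose that $h$ has been constructed for some $j<J$.
Since $L\ge J$, at least $N/2$ indices have $h_i=0$.
For a set $I$ of such indices, let $h^I$ be obtained by raising these coordinates to $j+1$, and write $h^i=h^{\{i\}}$.

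\step1 Most empty sites are rarely seen.

\noindent Call $i$ \emph{good} if $h_i=0$ and
\[
P^0_h(i\in V_{\mathsf T},\ |V_{\mathsf T}|\le L)\le\theta/4,\qquad\langle i\in V,\ |V|\le L\rangle_h\le\mathcal M(h)/4 .
\]
Summed over $i$, the two left-hand sides are at most $L$ and $L\mathcal M(h)$.
Hence at least $N/2-4L/\theta-4L\ge N/4$ indices are good.

\step2 A deepest well at a good site holds the chain for a long time.

\noindent Let $i$ be good. By Lemma \ref{Lem_Cycles}(a) and (b),
\[
P^0_{h^i}(i\in V_{\mathsf T})\le\theta/2,\qquad\mathcal M(h^i)\ge\langle i\notin V\rangle_h\ge\mathcal M(h)/2 .
\]
The hypothesis applies to $h^i$, so Lemma \ref{Lem_Cycles}(c) gives $\langle x\in D_i\rangle_{h^i}\ge\theta\mathcal M(h)/4$.
By (b) and $\mathcal M(h)\ge1$,
\begin{align}
\label{EQ_Hold}
\langle x\in D_i,\ |V|\le L\rangle_{h^i}\ge\theta\mathcal M(h)/8 .
\end{align}

\step3 The holding times of $n$ such wells add up.

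\noindent Let $I$ be a uniformly random set of $n$ good indices. By Lemma \ref{Lem_Cycles}(a),
\[
\mathcal M(h^I)\ge\sum_{i\in I}\langle x\in D_i,\ V\cap I=\{i\}\rangle_{h^I}=\sum_{i\in I}\langle x\in D_i,\ V\cap I=\{i\}\rangle_{h^i}.
\]
Given $i\in I$, a fixed set $V$ of size at most $L$ meets $I\setminus\{i\}$ with probability at most $4Ln/N\le1/2$.
By (\ref{EQ_Hold}), the mean of $\mathcal M(h^I)$ is at least $n\theta\mathcal M(h)/16$. Some $h^I$ attains this value, which completes the induction.
\end{proof}

\section{Auxiliary Results on Free Motions}
\label{SEC_Free}

\begin{lem}
\label{Lem_Regular}
Let $(X_t)_{t\le T}$ be a real martingale with $E(X_T-X_0)^2\le R^2$, and let $0<r\le R$ and $q\in(0,1)$.
With probability at least $1-q$, its oscillation is at most $CR/q$ and it can be cut into at most $CR^2/(qr^2)$ consecutive pieces of oscillation at most $r/2$.
\end{lem}

\begin{proof}
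Start a new piece whenever $X$ is more than $r/4$ away from the first value of the current piece.
The increments between these stopping times are orthogonal, so the mean number of cuts is at most $16R^2/r^2$.
Now apply the inequalities of Markov and Kolmogorov.
\end{proof}

The rest of this section concerns one coordinate of Adam.
We divide $g,m,\varepsilon$ by $\sigma$ and $v$ by $\sigma^2$. Then $\varepsilon\le1$, and in the free motion the $g_k$ are independent standard normal variables.
The $k$th step is $-\eta u_k$, where
\[
u_k=\frac{\alpha_km_k}{\sqrt{v_k}+\varepsilon_k},\qquad\alpha_k=\frac{\sqrt{1-\beta_2^k}}{1-\beta_1^k},\qquad\varepsilon_k=\varepsilon\sqrt{1-\beta_2^k}.
\]
A step is \emph{uncorrected} if it uses $\alpha_k=1$ and $\varepsilon_k=\varepsilon$ instead.
We write $Y_t$ for the sum of the next $t$ values of $u$.
All states below satisfy $m^2\le C_0^2v$, where $C_0^2=(1-\beta_1)^2/\{(1-\beta_2)(1-\beta_1^2/\beta_2)\}$.

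\begin{lem}
\label{Lem_AdamBasic}
For any inputs, the inequality $m^2\le C_0^2v$ is preserved, $|u_k|\le C$, and the correction changes $u_k$ by at most $C\beta_2^{k/2}$.
In the free motion, whether or not the correction is dropped after some fixed time, $Y$ stays within $C$ of a martingale that starts at $0$ and has increments bounded by $C$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
m_k^2\le\big\{\beta_1^2C_0^2/\beta_2+(1-\beta_1)^2/(1-\beta_2)\big\}v_k=C_0^2v_k .
\]
The next two claims follow from this and the formulas for $\alpha_k$ and $\varepsilon_k$.

Let $E_k$ denote expectation given the past at time $k$.
Reversing the signs of $g_{k+1},\dots,g_{k+j}$ preserves $v_{k+j}$ and reverses the sign of $m_{k+j}-\beta_1^jm_k$.
Since $v_{k+j}\ge\beta_2^jv_k$, we get $|E_ku_{k+j}|\le C(\beta_1/\sqrt{\beta_2})^j$.
Thus $\psi_k=\sum_{j\ge1}E_ku_{k+j}$ is bounded, and $Y_k+\psi_k-\psi_0$ is the required martingale.
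\end{proof}

\begin{lem}
\label{Lem_Block}
There are $\alpha,\lambda\ge c$ and a probability measure $\mu_1$ on $\{m^2\le C_0^2v,\ v\le C\}$ with the following property.
From any state with $v\le40$, the law of $(Y_5,(m_5,v_5))$ in the uncorrected free motion dominates $\alpha$ times the law of $(Y'+U,s')$.
Here $Y'$, $U\sim\Unif[-\lambda,\lambda]$ and $s'\sim\mu_1$ are independent, and only the law of $Y'$ depends on the initial state.
\end{lem}

\begin{proof}
Let $s_*=(1,V_1)$ for a large constant $V_1$. Two steps lead from $(m,v)$ to $s_*$ if
\[
\beta_1g_1+g_2=\frac{1-\beta_1^2m}{1-\beta_1},\qquad\beta_2g_1^2+g_2^2=\frac{V_1-\beta_2^2v}{1-\beta_2}.
\]
For all states with $v\le40$, this line meets this ellipse at a bounded point.
By uniform continuity, any fixed neighborhood of $s_*$ is reached in two steps with probability bounded below.

Next, consider three steps from $s_*$. We parametrize them by $(m_1,m_2,m_3)$, which is an invertible affine image of $(g_1,g_2,g_3)$.
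Take the point $(0,0,0)$ if $\beta_1>0$, and $(1,0,0)$ if $\beta_1=0$.
There $g_1\ne0$ and $g_2=g_3=m_2=m_3=0$. Consequently,
\[
\frac{\partial v_3}{\partial m_1}\ne0,\qquad\frac{\partial v_3}{\partial m_2}=\frac{\partial v_3}{\partial m_3}=0,\qquad\frac{\partial Y_3}{\partial m_2}=\frac1{\sqrt{v_2}+\varepsilon}\ne0,
\]
so the map to $(v_3,Y_3,m_3)$ has a nonzero Jacobian.
By the inverse function theorem with parameters, the law of $(Y_3,m_3,v_3)$ dominates a multiple of Lebesgue measure on a fixed box. This holds for all starting states near $s_*$ and all nearby values of $\varepsilon$.
Finitely many such neighborhoods cover $\varepsilon\in[0,1]$. Composing the two parts proves the lemma.
\end{proof}

\begin{lem}
\label{Lem_Run}
Let $n$ be a multiple of $5$ and let $C\le\bar r\le\sqrt n$.
Consider a free motion that is uncorrected after $n/2$ steps, started from a possibly random state with $\beta_2^{n/2}E[v]\le1$.
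Let $\mathcal R$ be the event that $(Y_t)_{t\le n}$ has oscillation at most $C\sqrt n$ and can be cut into at most $Cn/\bar r^2$ pieces of oscillation at most $\bar r$.
Then
\[
P\big(\mathcal R,\ (Y_n,m_n,v_n)\in\cdot\,\big)\ge cn^{-1/2}\,\mathrm{Leb}|_{\mathcal Y}\otimes\mu_1,
\]
where $\mathcal Y$ is obtained from $[-2\sqrt n,2\sqrt n]$ by removing a set of measure at most $\sqrt n/2$.
\end{lem}

\begin{proof}
Divide time into blocks of five steps.
Call a block \emph{eligible} if it starts after time $n/2$ with $v\le40$.
We realize an eligible block as $(Y'+U,s')$ with probability $\alpha$, which we call a success, and by the residual law otherwise.
Since the evolution of $(m,v)$ does not depend on $Y$, the variables $U$ are independent of everything else in this construction.

For $t\ge n/2$ we have $E[v_t]\le2$. Hence, with probability at least $9/10$, at least half of the blocks after time $n/2$ are eligible.
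We combine this with the law of large numbers and Lemma \ref{Lem_AdamBasic}. With probability at least $1/2$, all of the following hold: there are at least $cn$ successes before the last block; $Y_{n-5}$ differs from the sum of their variables $U$ by at most $C\sqrt n$; and the last block is eligible.
The last block then succeeds with probability $\alpha$.

Now apply the local limit theorem to the sum of the uniform variables.
On the event that the last block succeeds, the law of $Y_n$ dominates $c_1n^{-1/2}\mathrm{Leb}$ on $[-2\sqrt n,2\sqrt n]$.
On this event, the final state has law $\mu_1$ and is independent of $(Y_0,Y_5,\dots,Y_n)$.

By Lemmas \ref{Lem_Regular} and \ref{Lem_AdamBasic}, the sequence $(Y_0,Y_5,\dots,Y_n)$ satisfies the conditions defining $\mathcal R$, with pieces of oscillation at most $3\bar r/4$, except with probability $c_1/4$.
Since the steps are bounded, this implies $\mathcal R$.
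Removing a mass $c_1/4$ lowers the density below $c_1n^{-1/2}/2$ only on a set of measure at most $\sqrt n/2$.
\end{proof}

\section{Auxiliary Results on Langevin Diffusions}
\label{SEC_Langevin}

Let $B$ and $\beta$ be as in Theorem \ref{Thm_Upper}, so that $\beta\ge d/\delta$ and $\beta M\le3B\log B$.
For $F\in\FF_M$, let $P_t$ be the semigroup of $dX=-\nabla F(X)dt+\sqrt{2/\beta}\,dW$ on the torus. It is reversible for the probability density $\pi\propto e^{-\beta F}$.

Set $t_0=1/(\beta M)$, $s=\sqrt{2t_0/\beta}$ and $P=P_{t_0}$. Then $|\nabla\log\pi|\le2/s$.
Let $j(x,y)$ be the symmetric density of $\pi(dx)P(x,dy)$, and let $q$ be the periodized density of $N(0,s^2I)$.

\begin{lem}
\label{Lem_Langevin}
The following hold.
\begin{enumerate}
\item[(a)] $\pi(F)-\min F\le\delta-\delta^2$.
\item[(b)] $e^{-1}\le j(x,y)/\{q(x-y)\sqrt{\pi(x)\pi(y)}\}\le e$. In particular, $P(x,\cdot)\le e^{C\beta}\pi$.
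\item[(c)] $\Var_\pi(P_tg)\le\exp(-2te^{-\beta}/\beta)\Var_\pi(g)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We argue as in \cite{Ragi}. The entropy of $\pi$ is nonpositive, so
\[
\beta(\pi(F)-\min F)\le-\log\int_{[-1/2,1/2]^d}e^{-\beta M|x|^2/2}dx\le\frac d2\log(\beta M)\le\frac{\beta\delta}{1+2\delta}.
\]
(b) By the formulas of Girsanov and It\^o, the density of the diffusion on $[0,t_0]$ relative to the one without drift is
\[
\exp\Big\{-\frac\beta2\big(F(X_{t_0})-F(X_0)\big)+\int_0^{t_0}\Big(\frac{\Delta F}2-\frac{\beta|\nabla F|^2}4\Big)(X_t)\,dt\Big\}.
\]
Here $\Delta F$ exists almost everywhere, and the integrand is at most $\beta M$ in absolute value.
The last claim follows from $\pi\ge e^{-\beta}$ and $q\le B^{Cd}$.

(c) This is the Holley--Stroock perturbation \cite{Holley} of the Poincar\'e inequality on the torus: a change of the potential with oscillation $\beta$ costs at most a factor $e^\beta$.
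\end{proof}

The next estimate leads to a continuous analogue of the entrywise perturbation bound for finite chains \cite{OCinneide}.

\begin{lem}
\label{Lem_Flow}
There is $\Gamma=B^{Cd}$ such that every bounded $u$ satisfies
\[
\iint j(x,y)|u(x)-u(y)|\,dx\,dy\le\Gamma\,\|u-Pu\|_{L^1(\pi)}.
\]
\end{lem}

\begin{proof}
Write $\phi=\|u-Pu\|_{L^1(\pi)}$. By the symmetry of $j$, for every $t$,
\[
\iint_{u(x)>t\ge u(y)}j(x,y)(u(x)-u(y))\,dx\,dy=\int_{u>t}(u-Pu)\,d\pi\le\phi .
\]
Let $O$ be the ball of radius $s$ around a point $z$. Then $j\ge(Cs)^{-d}\pi(z)$ on $O\times O$.
Apply the display to $u$ and to $-u$, with $t$ a median on $O$. This gives
\[
\pi(z)\iint_{O\times O}|u(x)-u(y)|\,dx\,dy\le(Cs)^d\phi .
\]
Put $\Phi(v)=\int\pi(x)|u(x+v)-u(x)|dx$. Integrating over $z$ yields $\int_{|v|\le s}\Phi\le(Cd)^{d/2}\phi$.
For $|v|\le s$, the triangle inequality gives $\Phi(nv)\le ne^{2n}\Phi(v)$.
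By Lemma \ref{Lem_Langevin}(b), the integral in the statement is at most
\[
e\,s^{-d}\int_{\R^d}e^{-|v|^2/(2s^2)+|v|/s}\Phi(v)\,dv\le e\,s^{-d}(Cd)^{d/2}\phi\sum_{n\ge1}n^{d+1}e^{3n-(n-1)^2/2}\le B^{Cd}\phi .\qedhere
\]
\end{proof}

\begin{lem}
\label{Lem_Derivatives}
Suppose that $F\in\FF_M$ is smooth and its third derivatives are bounded by $CM/\iota$, where $\iota\le1$.
Then, uniformly in $t$, the first and second derivatives of $P_tF$ are bounded by $B^C$, and the third by $B^C/\iota$.
\end{lem}

\begin{proof}
The function $u_t=P_tF$ solves $\partial_tu=\beta^{-1}\Delta u-\langle\nabla F,\nabla u\rangle$.
Let $N_i$ be the supremum of its partial derivatives of order $i$ over a finite time interval, so that $N_0\le1$.
The heat semigroup gains one derivative at the cost $\sqrt{\beta/t}$. Duhamel's formula over a time span $t'$ therefore gives
\[
N_i\le\|\nabla^iF\|_\infty+\sqrt{\beta/t'}\,N_{i-1}+2\sqrt{\beta t'}\Big(\sqrt{2Md}\,N_i+Cd\sum_{1\le l<i}\|\nabla^{i+1-l}F\|_\infty N_l\Big).
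\]
With $t'=1/(32\beta Md)$, the coefficient of $N_i$ on the right is $1/2$. Apply this for $i=1,2,3$.
\end{proof}

\section{Proofs of Results in Main Section}
\label{SEC_Proofs}

\subsection{Proof of Theorem \ref{Thm_General}}

We use the notation of Appendix \ref{SEC_Regeneration}.
If $\bar w<2\ell$, then $r^{2-d}<(512\kappa^2)^d$ and (\ref{EQ_General}) is trivial.
Otherwise, let $h_i>\max_{j\ne i}h_j$. Outside $D_i$ we have $F_h\ge\min F_h+1/J$. Hence, for $k\in[K,2K]$,
\[
P_h^0(x_k\notin D_i)\le J(\delta+\delta^2/2)\le1-\delta/2 .
\]
Since $1/2\le\gamma^K\le e^{-1/2}$, we have $P(K\le\mathsf T<2K)=\gamma^K(1-\gamma^K)\ge1/5$.
Thus Lemma \ref{Lem_Growth} applies. It remains to insert (\ref{EQ_N}) and $L\le4\Lambda(4\kappa)^{3d}$. \qed

\subsection{Proof of Proposition \ref{Prop_Forget} under Assumption \ref{Assum_Memory}}

Let $t_1=\lceil C_2\tau(\Lambda+\log(1+a/\sigma))\rceil$.
The modified algorithm keeps the previous $t_1$ observations as its internal state, or all of them if there are fewer. Once it has $t_1$ of them, it replaces the older ones by $(1,0),(1,0),\dots$.

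Given the same past, the two algorithms make Gaussian steps. By Pinsker's inequality and conditions 1 and 2, the total variation distance between these steps is at most
\[
C\sqrt d\,e^{2\Lambda}(1+a/\sigma)e^{-t_1/\tau}.
\]
For large $C_2$, the sum of these distances over $2e^\Lambda$ steps is at most $\delta^2/2$.
Moreover, condition 4 gives $\sigma^2t_1\le C\tau(\sigma^2\Lambda+\sigma a)\le C\rho^2\log(1/\rho)$.
For large $C_1$, we thus have
\[
3\tau a\le r/4,\qquad\sigma^2t_1\le r^2/32,\qquad r^2/\sigma^2\ge C_1^2\Lambda .
\]
Take $S_0=S$. Then (F1) follows from the Gaussian tail bound.

For (F2), let $\mu$ be the point mass at the state consisting of $t_1$ copies of $(1,0)$.
The free motion reaches this state after $t_1$ steps and stays there.
During these steps, $b$ and $A$ are deterministic given the initial state, and the $\|\cdot\|_\infty$-norms of the drifts sum to at most $3\tau a$.
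By Kolmogorov's inequality, each coordinate of the accumulated noise stays in $[-r/4,r/4]$ with probability at least $1/2$.
The Gaussian correlation inequality \cite{Royen} states that symmetric convex sets are positively correlated under a centered Gaussian law.
Hence the path stays in $[-r/2,r/2]^d$ up to time $t_1$ with probability at least $2^{-d}$.

After time $t_1$, the coordinates are independent Gaussian random walks with a step variance $\sigma_0^2\in(0,r^2]$. Run them for $T'=\lceil R^2/\sigma_0^2\rceil$ steps.
Each displacement has density at least $c/R$ on $[-2R,2R]$.
Given its value $y$, the walk has the law of $X_t+(t/T')(y-X_{T'})$, where $X$ is an unconditioned walk.
Apply Lemma \ref{Lem_Regular} to $X$ with $q=1/2$. The linear term requires at most $CR/r$ further cuts.
This proves (F2) with $T=t_1+T'$ and an absolute constant $\kappa$. \qed

\subsection{Proof of Proposition \ref{Prop_Forget} under Assumption \ref{Assum_Adam}}

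The modified algorithm is uncorrected after $t_1=\lceil C_2\Lambda\rceil$ steps. Its internal state is $(m,v,k\wedge t_1)$.
By Lemma \ref{Lem_AdamBasic}, if both algorithms receive the same sequence $(g_k)$, their positions always differ by at most $\iota=C\sqrt d\,\beta_2^{t_1/2}$.
The conditional means of the next gradient then differ by at most $M\iota$.
Hence the relative entropy between the two laws of $(g_k)_{k\le2e^\Lambda}$ is at most $e^\Lambda M^2\iota^2/\sigma^2$.
Since $d,M,1/\sigma\le e^\Lambda$, Pinsker's inequality and $|\nabla F|^2\le2M$ show that the errors differ by at most $\delta^2/2$ for large $C_2$.

We now use the normalization of Appendix \ref{SEC_Free}. Let $S_0$ be defined by $m_i^2\le C_0^2v_i$ and $v_i\le Ce^{7\Lambda}$ for all $i$.
The normalized gradient has conditional second moment at most $d+2M/\sigma^2\le e^{3\Lambda}$, and each step is at most $C\eta\le r$ in every coordinate. Thus Markov's inequality gives (F1).

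For (F2), put $\bar r=r/\eta\ge C_1\sqrt\Lambda$, and let $n$ be the least multiple of $5$ with $n\ge R^2/\eta^2$.
For large $C_1$, we have $n/2\ge t_1$, and $\beta_2^{n/2}v_i\le1$ on $S_0$.
In each coordinate, apply Lemma \ref{Lem_Run} twice: first from the given state, and then from $\mu_1$. Let $\mathcal Y_1$ and $\mathcal Y_2$ be the resulting sets.
If $|y|\le\sqrt n$, then $\mathcal Y_1\cap(y-\mathcal Y_2)$ has measure at least $\sqrt n$.
On the intersection of the two events $\mathcal R$, the law of $(Y_{2n},m_{2n},v_{2n})$ therefore dominates $c\,\Unif[-\sqrt n,\sqrt n]\otimes\mu_1$.
The coordinates are independent and $R\le\eta\sqrt n\le2R$, so (F2) holds with $T=2n$ and $\kappa\le C$. \qed

\subsection{Proof of Theorem \ref{Thm_Upper}(i)}

Let $\gamma=\delta^2/(100\Gamma)$, where the constant in $\Gamma=B^{Cd}$ is taken large.
Choose $\eta\in[\gamma^8/2,\gamma^8]$ such that $t_0/\eta$ is an integer, and let $Q$ be the kernel of $t_0/\eta$ steps of SGLD.

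\step1 There is a Markov kernel $Q'$ with $|Q'-P|\le\gamma P$ and $\sup_x\|Q(x,\cdot)-Q'(x,\cdot)\|_{\rm TV}\le e^{-1/\gamma}$.

\noindent Let $Z$ be the density of the interpolated SGLD path on $[0,t_0]$ with respect to the diffusion.
Under either law, $|\log Z|\le|\int\langle e_t,dW_t\rangle|+\frac12\int|e_t|^2dt$, where $W$ is the driving Brownian motion and
\[
e_t=\sqrt{\beta/2}\,\{\nabla F(X_t)-\nabla F(X_{\lfloor t/\eta\rfloor\eta})\}.
\]
Except with probability $4d\eta^{-1}\exp(-\eta^{-1/2}/(2d))$, $W$ moves by at most $\eta^{1/4}$ within each step. In that case $\int|e_t|^2dt\le2M\eta^{1/2}$.
By the exponential martingale inequality, the event $|\log Z|>\gamma/4$ thus has probability at most $e^{-1/\gamma}/10$ under both laws.
Replace $Z$ by $1$ on this event, normalize, and let $Q'$ be the resulting law of the endpoint.

\step2 The invariant law of $Q'$ is close to $\pi$.

\noindent The densities of $P$ and $Q'$ are bounded above and below. Hence $Q'$ has an invariant law $\pi'=f\pi$ with $f$ bounded, and for bounded $g$ the equation $u-Pu=g-\pi(g)$ has a bounded solution.
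By invariance and Lemma \ref{Lem_Flow},
\[
\Big|\int(f-1)g\,d\pi\Big|=\Big|\iint\pi'(dx)(Q'-P)(x,dy)\{u(y)-u(x)\}\Big|\le2\gamma\Gamma\|f\|_\infty\|g\|_{L^1(\pi)}.
\]
Therefore $\|f-1\|_\infty\le4\gamma\Gamma=\delta^2/25$.

\step3 Mixing.

\noindent Let $\lambda=t_0e^{-\beta}/\beta$. If one probability measure dominates $c$ times another, then the same holds for their variances. With Lemma \ref{Lem_Langevin}(c), this gives
\begin{align*}
\Var_{\pi'}(g)-\Var_{\pi'}(Q'g)&=\int\Var_{Q'(x,\cdot)}(g)\,\pi'(dx)\\
&\ge\tfrac14\{\Var_\pi(g)-\Var_\pi(Pg)\}\ge\tfrac\lambda8\Var_{\pi'}(g).
\end{align*}
By Lemma \ref{Lem_Langevin}(b), we obtain $\|(Q')^nF-\pi'(F)\|_\infty\le\delta^2/4$ for $n=\lceil C\beta/\lambda\rceil$.
Also $ne^{-1/\gamma}\le\delta^2/4$. By Step 2 and Lemma \ref{Lem_Langevin}(a), $Q^nF\le\min F+\delta$ everywhere.
The Markov property gives $\Err_k(F)\le\delta$ for all $k\ge nt_0/\eta$, and $nt_0/\eta\le e^\beta B^{Cd}$. \qed

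\subsection{Proof of Theorem \ref{Thm_Upper}(ii)}

Let $\sigma\ge e^\beta$ be such that $n=\sigma^{3/2}$ is an integer. We use the normalization of Appendix \ref{SEC_Free}. In this proof, $\lesssim$ and $O(\cdot)$ hide factors $CB^C$.

\step1 Choice of $\eta$.

\noindent In one coordinate, let $Y^\circ$ be $Y_n$ for the uncorrected free motion from $m=v=0$, and let $W=g_1+\dots+g_n$.
Put $\chi_1=E[Y^\circ W]/n$ and $\chi_2=E[(Y^\circ)^2]/n$.
By symmetry $E[Y^\circ]=0$, and Lemma \ref{Lem_AdamBasic} gives $\chi_1^2\le\chi_2\le C$.
Averaging over the signs of the $g_j$ and applying the Cauchy--Schwarz inequality, we get
\[
E[u^\circ_kW]=E\Big[\frac{(1-\beta_1)\sum_{j\le k}\beta_1^{k-j}g_j^2}{\sqrt{v^\circ_k}+\varepsilon}\Big]\ge\frac{(1-\beta_1)(E|g_k|)^2}2 .
\]
Thus $\chi_1\ge c$. We set $\eta=2\chi_1/(\beta\sigma\chi_2)$ and $h=\eta\chi_1n/\sigma$.
Then $\eta^2\chi_2n=2h/\beta$, and $h$ is of order $\sigma^{-1/2}/\beta$.

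\step2 Moments of a block of $n$ steps.

\noindent Condition on the state $(x,m,v)$ at the start of a block. From now on, $Y_n$, $Y^\circ$ and $W$ are vectors computed from the inputs $g_1,\dots,g_n$ of this block.
Norms $\|\cdot\|_p$ refer to the law under which these inputs are standard normal.

In each coordinate $i$, the initial state changes the uncorrected $u_k$ by at most
\[
C(\beta_2^kv_i/v_{k,i})^{1/2}\le C(\beta_2^kv_i/g_{k,i}^2)^{1/8}.
\]
With Lemma \ref{Lem_AdamBasic}, this gives $\|Y_n-Y^\circ\|_2\lesssim1+|v|$. That lemma also gives $\|Y_k\|_6\lesssim\sigma^{3/4}$ for $k\le n$.

The true law of the inputs has the density
\[
Z=\prod_{k\le n}\exp(\langle e_k,g_k\rangle-|e_k|^2/2),\qquad e_k=\nabla F(x-\eta Y_{k-1})/\sigma .
\]
Here $|e_k|\lesssim\sigma^{-1}$ and $\|e_k-e_1\|_2\lesssim\sigma^{-5/4}$. Summing the second moments of the martingale increments yields
\[
\|Z-1\|_2\lesssim\sigma^{-1/4},\qquad\|Z-1-\langle e_1,W\rangle\|_2\lesssim\sigma^{-1/2}.
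\]
Put $\epsilon=\sigma^{-3/4}(1+|v|)$. By the Cauchy--Schwarz inequality, the displacement $\varDelta=-\eta Y_n$ satisfies, under the true law,
\begin{align}
\label{EQ_Moments}
E[\varDelta]=-h\nabla F(x)+O(\epsilon),\qquad E[\varDelta\varDelta^\top]=\frac{2h}\beta I+O(\epsilon),\qquad E|\varDelta|^3\lesssim\epsilon .
\end{align}

\step3 Comparison with the diffusion.

\noindent Let $\tilde F\in\FF_M$ be the convolution of $F$ with $N(0,\iota^2I)$, where $\iota=\sigma^{-1/8}$.
Then $|\tilde F-F|+|\nabla\tilde F-\nabla F|\lesssim\iota$, and Lemma \ref{Lem_Derivatives} applies to $\tilde F$. Let $\tilde P_t$ be its Langevin semigroup.
Over time $h$, the increment of this diffusion also satisfies (\ref{EQ_Moments}), with an additional error $O(h\iota)$ in the mean.

By Taylor's formula, the expectations of $\tilde P_t\tilde F$ after one block of Adam and after time $h$ of the diffusion differ by $O(\sigma^{-5/8}(1+|v|))$, uniformly in $t$.
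At all times $E|v|\le2d$.
We telescope over the last $N'=\lceil C\beta^2e^\beta/h\rceil$ blocks before time $k$, and apply Lemma \ref{Lem_Langevin} to $\tilde F$. This gives
\[
\Err_k(F)\le\delta-\delta^2/2+O(e^\beta\sigma^{-1/8}),\qquad k\ge N'n .
\]
Take $\sigma$ of order $e^{C\beta}$. Then $\Err_k(F)\le\delta$, Assumption \ref{Assum_Adam} holds with $\rho=M^{-1/2}$, and $N'n\lesssim e^\beta\sigma^2\le B^{Cd/\delta}$. \qed

\begin{thebibliography}{99}

\bibitem{Athreya} K.~B. Athreya and P.~Ney. A new approach to the limit theory of recurrent Markov chains. \emph{Trans. Amer. Math. Soc.} 245, 1978.

\bibitem{Bras} P.~Bras and G.~Pag\`es. Langevin algorithms for Markovian neural networks and deep stochastic control. arXiv:2212.12018.

\bibitem{Chen} Z.~Chen, D.~Mikulincer, D.~Reichman and A.~S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.

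\bibitem{Dwork} C.~Dwork and L.~Stockmeyer. A time complexity gap for two-way probabilistic finite-state automata. \emph{SIAM J. Comput.} 19, 1990.

\bibitem{Engquist} B.~Engquist, K.~Ren and Y.~Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923.

\bibitem{Hajek} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 1988.

\bibitem{Holley} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46, 1987.

\bibitem{Kim} S.~Kim, Q.~Song and F.~Liang. Stochastic gradient Langevin dynamics with adaptive drifts. \emph{J. Stat. Comput. Simul.} 92, 2022.

\bibitem{Kingma} D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem{Li} C.~Li, C.~Chen, D.~Carlson and L.~Carin. Preconditioned stochastic gradient Langevin dynamics for deep neural networks. \emph{AAAI}, 2016.

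\bibitem{Ma} Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion and M.~I. Jordan. Sampling can be faster than optimization. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

\bibitem{Malladi} S.~Malladi, K.~Lyu, A.~Panigrahi and S.~Arora. On the SDEs and scaling rules for adaptive gradient algorithms. \emph{NeurIPS}, 2022.

\bibitem{Monmarche} P.~Monmarch\'e. Hypocoercivity in metastable settings and kinetic simulated annealing. \emph{Probab. Theory Related Fields} 172, 2018.

\bibitem{Naldi} E.~Naldi, M.~Rando, L.~Rosasco and S.~Villa. Langevin for nonconvex optimization: Exact, inexact and zeroth-order. arXiv:2607.22353.

\bibitem{Nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 1978.

\bibitem{Nystrom} K.~Nystr\"om. Fokker--Planck analysis and invariant laws for a continuous-time stochastic model inspired by Adam. arXiv:2604.00840.

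\bibitem{OCinneide} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.

\bibitem{Ozgul} G.~Ozgul, D.~Herman, J.~L. Kim, S.~H. Sureshbabu and S.~Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.

\bibitem{Ragi} M.~Raginsky, A.~Rakhlin and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.

\bibitem{Rensmeyer} T.~Rensmeyer and O.~Niggemann. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. arXiv:2403.08609.

\bibitem{Royen} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 2014.

\bibitem{Suzuki} K.~Suzuki. Adam-like algorithm with smooth clipping attains global minima: Analysis based on ergodicity of functional SDEs. arXiv preprint, 2023.

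\bibitem{Tang} Q.~Tang, F.~Shpilevskiy and M.~L\'ecuyer. DP-AdamBC: Your DP-Adam is actually DP-SGD (unless you apply bias correction). \emph{AAAI}, 2024.

\end{thebibliography}

\end{document}
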